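# The Optimal Number of Measurements for Spectral Clustering on Compressed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering can be run on a few random linear measurements of each data point. Hunter and Strohmer bounded the resulting error in the spectral coordinates, but the number of measurements they require grows polynomially with the number of points $N$ and with the diameter of the data. We determine the optimal number. Suppose the Gaussian affinity graph has degrees at least $d$ and an eigengap $\alpha$ after its $k$th eigenvalue, and put $\ell=\log(eN/d)$. Then
$$O\Big(\frac{\ell^2}{\alpha^2}\Big(\ell+\frac{\log 2k}{\epsilon^2}\Big)\Big)$$
Gaussian measurements preserve the top $k$ eigenvectors to within $\epsilon$ in operator norm, with no assumption on sparsity, dimension or diameter. For $4\le k\le c\sqrt{N/d}$ and small $\alpha,\epsilon$ we prove a matching lower bound. It holds for every non-adaptive measurement matrix and every decoder, up to the point where the signals can be recovered outright. We also bound the error of each spectral coordinate at its natural scale, and treat incomplete and inaccurate data.

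## 1 Introduction

Grouping high-dimensional signals by similarity is a basic task of data analysis. Spectral clustering [2], [3] does this by mapping each signal to a row of the matrix of leading eigenvectors of an affinity graph. When signals are expensive to acquire, one would like to build the graph from $m$ linear measurements of each. The question is how large $m$ must be.

Hunter and Strohmer [1] gave a bound for $N$ signals that are $s$-sparse. To keep every spectral coordinate within $\epsilon$ of its true position, up to a common rotation, their theorem asks for
$$m\gtrsim \frac{N^2\,\Gamma^2\,s}{\alpha^2\epsilon^2},$$
apart from a logarithm. Here $\alpha$ is the eigengap and $\Gamma$ is the squared diameter of the data in units of the kernel width. We show that, for $4\le k\le c\sqrt N$ and small $\alpha,\epsilon$, the optimal number for this task is
$$m\asymp\min\Big\{s,\ \frac{\log^3N}{\alpha^2}+\frac{\log^2N\,\log k}{\alpha^2\epsilon^2}\Big\}.$$
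The second expression is attained by the unmodified algorithm of [1], on arbitrary data. If all degrees are at least $d$, then $\log N$ may be replaced by $\log(eN/d)$. For $k$ tight clusters of comparable size, the number of measurements therefore does not depend on $N$.

Section 2 reviews earlier results. Section 3 describes the perturbed graph and compares it entrywise with the true one. Section 4 gives deterministic bounds for the top $k$ eigenvectors. Section 5 applies them to compressed, incomplete and inaccurate measurements, and contains the main upper bound, Theorem 9. Section 6 constructs the data sets that prove the lower bound, Theorem 12.

## 2 Background

### 2.1 Spectral clustering

Let $x_1,\dots,x_N\in\mathbb R^n$. We scale the data so that the kernel width $2\sigma$ of [1] equals one, and set
$$t_{ij}=\|x_i-x_j\|^2,\qquad W_{ij}=e^{-t_{ij}},\qquad d_i=\sum_jW_{ij},\qquad A=D^{-1/2}WD^{-1/2},$$
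where $D=\operatorname{diag}(d_i)$. The matrix $A$ is positive semidefinite, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_N\ge0$. Let $V\in\mathbb R^{N\times k}$ contain its top $k$ orthonormal eigenvectors, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The rows $v(i)$ of $V$ are the spectral coordinates. We assume throughout that
$$\lambda_k-\lambda_{k+1}\ge\alpha>0,$$
so that $\alpha\le\lambda_k\le 1$.

Fix an integer $d$ with $1\le d\le\min_id_i$, and put
$$\ell=\log(eN/d).$$
The choice $d=1$ is always allowed, since $W_{ii}=1$. The largest choice also gives $\ell\le2+\Gamma$, where $\Gamma=\max t_{ij}$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. Absolute values and inequalities of matrices are entrywise. The letters $c,C$ denote positive absolute constants.

### 2.2 Earlier perturbation bounds

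Let $\tilde V$ be the analogue of $V$ for the compressed points $\Phi x_i$.

**Theorem 1** (Hunter and Strohmer [1, Theorems 8 and 11]). *Suppose the $x_i$ are $s$-sparse, and $\Phi$ preserves the squared norms of $2s$-sparse vectors up to factors $1\pm\delta$, where $4\Gamma\delta<1$. Then for some orthogonal $Q$,*
$$\|\tilde V-VQ\|_{2,\infty}\le CN\Gamma\delta/\alpha .$$

This bound has two weaknesses. It grows with $N$, although the rows of $V$ have root mean square length $\sqrt{k/N}$. It also deteriorates when clusters are moved apart, although clustering then becomes easier.

Standard tools and later work remove part of the loss. Perturbations of normalized kernel matrices were studied in [6], and random projections of geometric graphs in [7]. The Johnson–Lindenstrauss lemma [5], combined with multiplicative control of the weights and the Davis–Kahan theorem [4], leads to $m\approx\Gamma^2\log N/(\alpha\epsilon)^2$. Lee, Li, Musco, Phillips and Tai [8] avoid the diameter in a related problem. They preserve the mode of a Gaussian kernel density of height at least $\rho$ in $O(\epsilon^{-2}\log N\log^2(1/\epsilon\rho))$ dimensions. Like them, we use the fact that distant pairs contribute little.

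Arguments that preserve all pairwise distances pay a factor $\epsilon^{-2}\log N$. Bounds free of $N$ are known for additive kernel density estimates [9] and for the $k$-means cost [10]. From Makarychev, Makarychev and Razenshteyn [10] we borrow the idea of tolerating a rare set of badly distorted pairs. These two results do not concern eigenvectors. The compressive spectral clustering of [11] addresses a different problem, in which the graph is already known.

General row-wise eigenvector bounds appear in [12]–[14]. Versions for Laplacians of nearly disconnected graphs and for kernel matrices of mixture models appear in [15], [16]. Section 4 uses the standard device of this literature, which is to substitute the eigenvector equation into itself. Theorem 11 adapts the rotation-invariance arguments used in lower bounds for norm estimation [17], [18].

## 3 Spectral Clustering with Perturbed Weights

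Let $\tilde x_i$ be perturbed data, such as measurements $\Phi x_i$ or the rows of a completed matrix. Define $\tilde t_{ij},\tilde W,\tilde d_i,\tilde D,\tilde A,\tilde V,\tilde\Lambda$ from them as in Section 2.1, and put $E=\tilde A-A$. We measure each entry of $E$ against a matrix of bounded norm.

**Definition 2.** Put $W^+_{ij}=W_{ij}+d/N$. The *envelope* of $A$ is $B=D^{-1/2}W^+D^{-1/2}$.

Since $W^+_{ij}\le2$ and $\sum_jW^+_{ij}\le2d_i$, we have
$$\sum_jB_{ij}\sqrt{d_j}\le2\sqrt{d_i},\qquad\|B\|\le2,\qquad\|B\|_{2,\infty}\le2/\sqrt d. \tag{1}$$
The second bound follows from the first by the Schur test. The same bounds hold for $A$ with $1$ in place of $2$.

**Theorem 3.** *Suppose $|\tilde W_{ij}-W_{ij}|\le\zeta_{ij}W^+_{ij}$ for all $i,j$. Put $\rho_i=(d_i/\tilde d_i)^{1/2}$ and $\Delta_i=d_i^{-1}\sum_jW^+_{ij}\zeta_{ij}$. Then*
$$|E_{ij}|\le Z_{ij}B_{ij},\qquad Z_{ij}=\rho_i\rho_j(\zeta_{ij}+\Delta_i)+\rho_j\Delta_j .$$
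*In particular, if all $\zeta_{ij}\le\eta\le1/8$, then $|E|\le7\eta B$.*

*Proof.* We have $|1-\rho_i^{-2}|\le\Delta_i$, and hence $|\rho_i-1|=\rho_i|1-\rho_i^{-1}|\le\rho_i\Delta_i$. The first claim follows from
$$E_{ij}=\rho_i\rho_j\frac{\tilde W_{ij}-W_{ij}}{\sqrt{d_id_j}}+\big(\rho_j(\rho_i-1)+(\rho_j-1)\big)A_{ij}.$$
For the second, use $\Delta_i\le2\eta$ and $\rho_i^2\le4/3$. ∎

## 4 Robustness of the Top $k$ Eigenvectors

In the next theorem, $\|E\|$ only has to be small enough to keep the gap open. The accuracy is governed by $EV$. These two requirements produce the two terms in the number of measurements.

**Theorem 4.** *Let $A$ and $\tilde A=A+E$ be any positive semidefinite matrices with $\lambda_k-\lambda_{k+1}\ge\alpha$ and $\|E\|\le\alpha/2$. Put $\omega=2\|EV\|/\alpha$. There is an orthogonal $Q$ such that*
$$\|\tilde V-VQ\|\le2\omega,\qquad\|\tilde V-VQ\|_{2,\infty}\le\frac{\|EV\|_{2,\infty}+4\omega\|\tilde A\|_{2,\infty}}{\lambda_k}.$$

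*Proof.* Let $\Pi=I-\tilde V\tilde V^T$, $Y=\Pi V$ and $R=\Pi EV$. Since $\Pi$ commutes with $\tilde A$,
$$Y\Lambda=\tilde AY-R. \tag{2}$$
By Weyl's inequality, $\tilde A$ has norm at most $\lambda_k-\alpha/2$ on the range of $\Pi$. Thus $\lambda_k\|Y\|\le(\lambda_k-\alpha/2)\|Y\|+\|EV\|$, which gives the Davis–Kahan bound $\|Y\|\le\omega$.

The matrix $S=\tilde V^TV$ satisfies $S^TS=I-Y^TY$, so its singular values lie in $[1-\|Y\|,1]$. Let $Q^T$ be an orthogonal polar factor of $S$. Since $V=\tilde VS+Y$,
$$(\tilde V-VQ)Q^T=\tilde V(Q^T-S)-Y,\qquad\|Q^T-S\|\le\omega. \tag{3}$$
This proves the first bound.

Put $a=\|\tilde A\|_{2,\infty}$. From $\tilde V=\tilde A\tilde V\tilde\Lambda^{-1}$ and $\tilde\lambda_k\ge\lambda_k/2$ we get $\|\tilde V\|_{2,\infty}\le2a/\lambda_k$. Hence
$$\|R\|_{2,\infty}\le\|EV\|_{2,\infty}+\|\tilde V\|_{2,\infty}\|EV\|\le\|EV\|_{2,\infty}+a\omega.$$
By (2), $\lambda_k\|Y\|_{2,\infty}\le\|EV\|_{2,\infty}+2a\omega$. Substituting in (3) gives the second bound. ∎

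**Corollary 5.** *In the setting of Section 3, if $|E|\le\tau B$ and $\tau\le\alpha/4$, then*
$$\|\tilde V-VQ\|\le\frac{8\tau}{\alpha},\qquad\|\tilde V-VQ\|_{2,\infty}\le\frac{26\,\tau}{\alpha\lambda_k\sqrt d}.$$

*Proof.* By (1), $\|E\|\le2\tau$, $\|EV\|_{2,\infty}\le2\tau/\sqrt d$ and $\|\tilde A\|_{2,\infty}\le3/(2\sqrt d)$. Apply Theorem 4. ∎

The scale $1/\sqrt d$ is the natural one for tight clusters of about $d$ points. In an elongated cluster the degrees can be much smaller than the cluster. For such data we bound the error relative to the size of the random-walk coordinates $D^{-1/2}V$ of [2]. Put
$$\kappa=\lambda_k^{-4\ell/\alpha}.$$
If the clusters are well separated, in the sense that $1-\lambda_k\le\alpha/\ell$, then $\lambda_k\ge1/2$ and $\kappa\le e^8$.

**Theorem 6.** *In the setting of Section 3, suppose $|E|\le\tau B$ and $\chi:=\kappa\ell\tau/\alpha\le1/40$. Then*
$$\|\tilde D^{-1/2}\tilde V-D^{-1/2}VQ\|_{2,\infty}\le86\,\chi\,\|D^{-1/2}V\|_{2,\infty}.$$

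*Proof.* Write $\|X\|_D=\|D^{-1/2}X\|_{2,\infty}$ and $K=\|V\|_D$. Since $1\le\|V\|_F^2\le K^2\sum_id_i$, we have $K\ge1/N$. By (1), for every $X$,
$$\|EX\|_D\le2\tau\|X\|_D,\qquad\|\tilde AX\|_D\le(1+2\tau)\|X\|_D,\qquad\|\tilde AX\|_D\le\frac2d\|X\|\le e^\ell K\|X\|.$$
We keep the notation of the proof of Theorem 4, where now $\omega\le4\tau/\alpha$. Iterating (2) a total of $h=1+\lceil2\ell/\alpha\rceil\le4\ell/\alpha$ times gives
$$Y=\tilde A^hY\Lambda^{-h}-\sum_{j=0}^{h-1}\tilde A^jR\Lambda^{-j-1}.$$
The first term satisfies
$$\|\tilde A^hY\Lambda^{-h}\|_D\le e^\ell K\lambda_k^{-1}(1-\alpha/2)^{h-1}\omega\le4\chi K.$$
We also have $\|R\|_D\le2\tau(K+\|\tilde V\|_D)$, $(1+2\tau)^h\le2$ and $\lambda_k^{-h}\le\kappa$. So the sum has $D$-norm at most $16\chi(K+\|\tilde V\|_D)$.

Let $x=\|\tilde V-VQ\|_D$. By (3),
$$x\le20\chi(K+\|\tilde V\|_D)\le20\chi(2K+x).$$
Hence $x\le80\chi K$ and $\|\tilde V\|_D\le3K$. Finally, $|\rho_i-1|\le|\rho_i^2-1|=d_i|E_{ii}|\le2\tau$. Replacing $D^{-1/2}\tilde V$ by $\tilde D^{-1/2}\tilde V$ therefore adds at most $6\chi K$. ∎

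## 5 Perturbation from Compressed, Incomplete and Inaccurate Data

### 5.1 Perturbation from compressed measurements

Let $\tilde x_i=\Phi x_i$ and write $\tilde t_{ij}=(1+\xi_{ij})t_{ij}$, with $\xi_{ij}=0$ when $t_{ij}=0$. The following inequality removes the diameter. For $t\ge0$ and $\xi\ge-1$,
$$|e^{-t(1+\xi)}-e^{-t}|\le4\ell|\xi|e^{4\ell|\xi|}\,(e^{-t}+e^{-2\ell}). \tag{4}$$
There are three cases.

- If $t\le4\ell$, use $|e^{-t\xi}-1|\le t|\xi|e^{t|\xi|}$.
- If $t>4\ell$ and $|\xi|\le1/2$, the left side is at most $|\xi|te^{-t/2}\le4\ell|\xi|e^{-2\ell}$.
- If $|\xi|>1/2$, the left side is at most $1$ and the right side is at least $2$.

As $e^{-2\ell}\le d/N$, Theorem 3 applies with
$$\zeta_{ij}=4\ell|\xi_{ij}|e^{4\ell|\xi_{ij}|}. \tag{5}$$

In the rest of this subsection, $\Phi$ is an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries, drawn independently of the data. The only property we use is the standard chi-square estimate
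$$\mathbb E\,e^{u|\xi_{ij}|}\le2e^{2u^2/m}\qquad(0\le u\le m/4). \tag{6}$$
In particular, the dependence between different pairs plays no role.

**Theorem 7.** *There is an absolute constant $C_0$ such that, if $p\ge2$ and $m\ge96p\ell^2$, then for all $i,j$,*
$$\|Z_{ij}\|_{L^p}\le C_0\,\ell\sqrt{p/m}.$$

*Proof.* Let $q=6p$, so that $m\ge16q\ell^2$. Taking $u=4q\ell$ in (6) gives $\|e^{4\ell|\xi_{ij}|}\|_{L^q}\le2e^2$. Taking $u=\sqrt{qm}$ and using $y\le e^y$ gives $\|\xi_{ij}\|_{L^q}\le2e^2\sqrt{q/m}$. By the inequalities of Hölder and Minkowski,
$$\|\zeta_{ij}\|_{L^{3p}}+\|\Delta_i\|_{L^{3p}}\le C\ell\sqrt{p/m}.$$

It remains to bound $\rho_i$. Put $P_{ij}=W_{ij}/d_i$. Jensen's inequality gives
$$\sum_jP_{ij}t_{ij}\le\log\sum_jP_{ij}e^{t_{ij}}=\log(N/d_i)\le\ell .$$
So the numbers $c_j=P_{ij}t_{ij}/\ell$ have sum at most one. Two more applications of Jensen's inequality give
$$\rho_i^2=\Big(\sum_jP_{ij}e^{-t_{ij}\xi_{ij}}\Big)^{-1}\le\exp\Big(\sum_jc_j\,\ell|\xi_{ij}|\Big)\le1+\sum_jc_je^{\ell|\xi_{ij}|}.$$
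Hence $\|\rho_i\|_{L^{3p}}\le C$. Apply Hölder's inequality to the formula for $Z_{ij}$. ∎

**Corollary 8.** *Let $p\ge2$, $m\ge96p\ell^2$ and $\tau=eC_0\ell\sqrt{p/m}$. Then*

1. $\Pr(\|E\|>4\tau)\le(N/d)\,e^{-p}$;
2. $\Pr(\|EV\|>4\tau)\le k\,e^{-p}$;
3. $\Pr(\|E\|_{2,\infty}>4\tau/\sqrt d)\le N e^{-p}$;
4. $\Pr(\|EV\|_{2,\infty}>4\tau/\sqrt d)\le kd\,e^{-p}$;
5. $\Pr(|E|\le\tau B)\ge1-N^2e^{-p}$.

*Proof.* Write $E=E'+E''$, where $E'$ keeps the entries with $Z_{ij}\le\tau$. Then $|E'|\le\tau B$. By (1), both $E'$ and $E'V$ have operator norm at most $2\tau$ and row norms at most $2\tau/\sqrt d$.

For the remaining entries, Theorem 7 gives
$$\mathbb E(E''_{ij})^2\le B_{ij}^2\,\tau^{2-p}\,\mathbb EZ_{ij}^p\le\tau^2e^{-p}B_{ij}^2.$$
Summing over $i,j$, and applying Minkowski's inequality to each entry of $E''V$, we obtain
$$\mathbb E\|E''\|_F^2\le4\tau^2e^{-p}\,\frac Nd,\qquad\mathbb E\|E''V\|_F^2\le\tau^2e^{-p}\,\big\|B\,|V|\big\|_F^2\le4\tau^2e^{-p}k.$$
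The Frobenius norm dominates both norms in question. Markov's inequality at the level $2\tau$ gives items 1 and 2, and at the level $2\tau/\sqrt d$ it gives items 3 and 4. Item 5 follows from $\Pr(Z_{ij}>\tau)\le e^{-p}$ and a union bound. ∎

For $0<\epsilon\le1$ and a failure probability $0<\beta\le1/2$, define
$$m_0=\frac{\ell^2}{\alpha^2}\Big(\ell+\frac{\log(k/\beta)}{\epsilon^2}\Big). \tag{7}$$

**Theorem 9.** *Let $x_1,\dots,x_N\in\mathbb R^n$ be any points with degrees at least $d$ and $\lambda_k-\lambda_{k+1}\ge\alpha$. Each of the following holds with probability at least $1-\beta$, for some orthogonal $Q$.*

*(a) If $m\ge Cm_0$, then*
$$\max_i\|\tilde v(i)-v(i)Q\|\le\|\tilde V-VQ\|\le\epsilon .$$

*(b) If $m\ge C(m_0+\epsilon^{-2}\ell^2\log d)$, then*
$$\max_i\|\tilde v(i)-v(i)Q\|\le\frac{\epsilon}{\lambda_k\sqrt d}.$$

*(c) If $m\ge C\kappa^2\ell^4\log(N/\beta)/(\alpha\epsilon)^2$, then*
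$$\|\tilde D^{-1/2}\tilde V-D^{-1/2}VQ\|_{2,\infty}\le\epsilon\,\|D^{-1/2}V\|_{2,\infty}.$$

*Proof.* Put $b=\log(4/\beta)\ge2$. In each use of Corollary 8 below, the hypothesis $m\ge96p\ell^2$ holds when $C$ is large.

(a) Apply item 1 with $p=b+\ell$ and item 2 with $p=b+\log k$. With probability at least $1-\beta/2$,
$$\|E\|\le\alpha/2,\qquad\|EV\|\le\alpha\epsilon/32.$$
Theorem 4 then applies with $\omega\le\epsilon/16$.

(b) In addition, apply item 3 with $p=b+\log N\le b+\ell+\log d$ and item 4 with $p=b+\log(kd)$. Outside a further event of probability $\beta/2$,
$$\|E\|_{2,\infty}\le1/\sqrt d,\qquad\|EV\|_{2,\infty}\le\epsilon/(2\sqrt d).$$
Then $\|\tilde A\|_{2,\infty}\le2/\sqrt d$, and the second bound of Theorem 4 gives the claim.

(c) Apply item 5 with $p=b+2\log N$. Then $\chi\le\epsilon/86$, and Theorem 6 applies. ∎

For example, if $d\gtrsim N/k$, then $O(\log^3(2k)/(\alpha\epsilon)^2)$ measurements suffice in (a) for constant $\beta$, however many points there are and however far apart the clusters lie.

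Part (c) gives exact agreement of cluster assignments. Let $K=\|D^{-1/2}V\|_{2,\infty}$, and link two rows of $D^{-1/2}V$ when they are within distance $R$. Suppose the connected components are the same for all $R\in[R_0-2\epsilon K,R_0+2\epsilon K]$. Compression changes each distance between rows by at most $2\epsilon K$. So linking the compressed rows at distance $R_0$ returns the same partition.

### 5.2 Perturbation from missing and inaccurate measurements

The envelope also improves the deterministic results of [1].

**Theorem 10.** *The bound $|E|\le\tau B$ and the conclusions of Corollary 5 hold in each of the following cases.*

*(a) All $|\tilde t_{ij}-t_{ij}|\le\delta t_{ij}$, where $\ell\delta\le c\alpha$. Here $\tau=C\ell\delta$.*

*(b) All $\|\tilde x_i-x_i\|\le\gamma$, where $\sqrt\ell\,\gamma\le c\alpha$. Here $\tau=C\sqrt\ell\,\gamma$.*

*Proof.* Part (a) follows from (5) and Theorem 3.

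In (b), every distance changes by at most $2\gamma$. By the mean value theorem, $|\tilde W_{ij}-W_{ij}|\le4\gamma\,ye^{-y^2}$ for some $y\ge0$ within $2\gamma$ of $\sqrt{t_{ij}}$. If $y\ge\sqrt\ell$, then $ye^{-y^2}\le\sqrt\ell\,e^{-\ell}\le\sqrt\ell\,d/N$. Otherwise $t_{ij}\le(y+2\gamma)^2\le y^2+1$, so $ye^{-y^2}\le e\sqrt\ell\,W_{ij}$. Theorem 3 applies with $\eta=4e\sqrt\ell\,\gamma$. ∎

Part (a) covers every restricted isometry, simultaneously for all sparse data sets. It replaces the factor $N\Gamma$ of Theorem 1 by $\ell$, or by $\ell/(\lambda_k\sqrt d)$ if that is smaller.

In part (b), $\gamma$ may be any bound on the Frobenius error of a completed data matrix, such as the bound of Candès and Plan [19] used in [1]. The error $O(N\sqrt\Gamma\,\gamma/\alpha)$ of [1, Theorem 15] becomes $O(\sqrt\ell\,\gamma/\alpha)$.

## 6 Examples and Optimality

We show that the terms of (7) are necessary by hiding one slightly longer vector in the data.

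### 6.1 Finding a long vector

Fix an integer $G\ge2$ and $0<\delta\le1/16$, and put
$$T=\delta^{-2}\log G.$$
Let $u_1,\dots,u_G$ be independent uniform unit vectors in $\mathbb R^r$, and let $g_*$ be an independent uniform index. Set $z_{g_*}=\sqrt{1+\delta}\,u_{g_*}$, and $z_g=u_g$ for $g\ne g_*$.

**Theorem 11.** *There is $c_1>0$ such that the following holds whenever $r\ge14T$ and $1\le m\le c_1T$. For any $m\times r$ matrix $\Psi$, no rule identifies $g_*$ from $\Psi z_1,\dots,\Psi z_G$ with probability greater than $0.68$.*

*Proof.* After enlarging the row space of $\Psi$ and rotating, we may assume that the first $m$ coordinates are observed. Rescale so that the long vector has length one, and put $h=r-m-2\ge m+4$. The observations of the long vector and of a short vector have densities
$$p_1(y)=c_{r,m}(1-\|y\|^2)_+^{h/2},\qquad p_0(y)=c_{r,m}(1+\delta)^{m/2}\big(1-(1+\delta)\|y\|^2\big)_+^{h/2}.$$

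Under $p_1$, the variable $S=h\|y\|^2/(1-\|y\|^2)$ is $h$ times a ratio of independent chi-square variables with $m$ and $r-m$ degrees of freedom. Its mean is $m$ and its variance is $2m(h+m)/(h-2)\le4m$. So $S\le m+7\sqrt m$ outside an event of probability at most $4/49$.

When $S\le m+7\sqrt m$ we have $\delta S/h\le8\delta\le1/2$. For small $c_1$ it follows that
$$\log\frac{p_1}{p_0}=-\frac m2\log(1+\delta)-\frac h2\log\Big(1-\frac{\delta S}h\Big)\le\frac72\delta\sqrt m+33\,\delta^2m\le\frac14\log G.$$
Let $\Pr_0$ be the law under which all $G$ observations are independent with density $p_0$. The probability of success is at most
$$\frac4{49}+\frac{G^{1/4}}G\sum_g\Pr\nolimits_0(\text{the rule outputs }g)\le\frac4{49}+2^{-3/4}<0.68.\qquad∎$$

### 6.2 A lower bound for every decoder

A *scheme* consists of a random $m\times n$ matrix $\Phi$ and a decoder. The matrix has $m\ge1$ rows and any distribution that does not depend on the data. The decoder computes a matrix $\hat V$ from $\Phi,\Phi x_1,\dots,\Phi x_N$ in any way.

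Let $\mathcal X$ be the class of data sets of $N$ points in $\mathbb R^n$, each $s$-sparse, with degrees at least $d$, eigengap $\lambda_k-\lambda_{k+1}\ge\alpha$, and $\lambda_k\ge1/3$. Take $\beta=1/4$ in (7).

**Theorem 12.** *Let $n\ge s$, $4\le k\le c\sqrt{N/d}$ and $0<\alpha,\epsilon\le c$.*

*(a) If a scheme achieves $\min_Q\|\hat V-VQ\|\le\epsilon$ with probability at least $3/4$ on each data set in $\mathcal X$, then*
$$m\ge c\min\{s,m_0\}.$$

*(b) If it achieves $\min_Q\|\hat V-VQ\|_{2,\infty}\le\epsilon/\sqrt d$ in the same sense, then*
$$m\ge c\min\{s,\ m_0+\epsilon^{-2}\log d\}.$$

*Proof.* We give a reduction to Theorem 11 and then three examples, one for each term.

**The reduction.** All data will lie in the first $s$ coordinates, which we write as $\mathbb Re_0\oplus\mathbb R^r$ with $r=s-1$. Each point will be a known vector plus a known multiple of at most one $z_g$. The measurements are then determined by $\Phi$ and the vectors $\Phi z_g$.

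Suppose $r\ge14T$. By the spherical cap bound $\Pr(|\langle u_g,u_h\rangle|>\delta)\le2e^{-r\delta^2/2}$, the event
$$\mathcal O=\{|\langle u_g,u_h\rangle|\le\delta\text{ for all }g\ne h\}$$
has probability at least $1-G^{-5}\ge31/32$. In each example we show that, on $\mathcal O$, the data belong to $\mathcal X$ and an accurate $\hat V$ reveals $g_*$. Since $\frac34\cdot\frac{31}{32}>0.68$, Theorem 11, applied conditionally on $\Phi$, then gives
$$14T\le s-1\quad\Longrightarrow\quad m>c_1T. \tag{8}$$

Each data set consists of components translated far apart along $e_0$. As the separation grows, $A$ tends to the direct sum of the affinity matrices of the components, uniformly in the $z_g$. Our estimates have slack, so it suffices to treat the direct sum. A *filler* is a component of at least $d$ coincident points. Its only nonzero eigenvalue is $1$. Every example has a filler, which we enlarge to bring the number of points to $N$.

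Group coincident points into *sites*. If site $p$ has $n_p$ points of degree $d_p$, put $\bar d_p=d_p/n_p\ge1$. The nonzero eigenvalues of $A$ are those of the site matrix
$$M_{pq}=W_{pq}\big/\sqrt{\bar d_p\bar d_q}.$$
Let $L_p$ be the norm of row $p$ in the matrix of the top $k$ eigenvectors of $M$. Every point at site $p$ has the same row $v(i)$, of norm $L_p/\sqrt{n_p}$. If $n_p=d$, then under either guarantee $d^{-1/2}\|\sum_{i\in p}\hat v(i)\|$ is within $\epsilon$ of $L_p$.

The first two examples use a small parameter $\theta$ such that $1/\theta$ is an integer at most $\sqrt{N/d}$. Put $t=\log(1/\theta)$. A *light* site has $d$ points and a *heavy* site has $d/\theta$ points. Both examples need at most $3kd/\theta\le N$ points, and all their degrees are at least $d$. We take $\delta=\gamma/t$, with $\gamma$ specified below, so that $t\|z_{g_*}\|^2=t+\gamma$.

We first compute these two examples as if the $u_g$ were exactly orthonormal, and then correct for this. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly, with the absolute upper bounds imposed on the small parameters.

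**Example 1: a star.** Let $G=1/\theta$ and $\gamma=20\alpha$. Place a heavy site at the origin and light sites at $\sqrt t\,z_g$. Add $k-2$ fillers.

Put $b_{g_*}=e^{-\gamma}$ and $b_g=1$ otherwise. Let $w_0=1$ and $w_g=\theta b_g$. The weight matrix of the sites of the star is $ww^T+\operatorname{diag}(1-w_p^2)$. Hence
$$\bar d_0=\nu\in[1,1+\theta],\qquad\bar d_g=\nu b_g+1-\theta^2b_g^2.$$
So $M=\operatorname{diag}(a_p)+yy^T$, where
$$y_p=\frac{w_p}{\sqrt{\bar d_p}},\qquad a_0=0,\qquad a_g=\frac{1-\theta^2b_g^2}{\nu b_g+1-\theta^2b_g^2}.$$
Write $a_*,y_*$ for the values at $g_*$, and $a_\circ,y_\circ$ for the common values at the other light sites. Then $a_\circ$ and $a_*$ are $\frac12+o(1)$, and
$$a_*-a_\circ=(\tfrac14+o(1))\gamma\ge4\alpha,\qquad y_0=1+o(1),\qquad y_*=(1+o(1))y_\circ=o(1).$$

The secular equation $\sum_py_p^2/(\mu-a_p)=1$ has a root $\mu\in(a_\circ,a_*)$. By interlacing, $\mu$ is the second eigenvalue of the star, and the third is at most $a_\circ$. The equation reads
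$$\frac{y_*^2}{a_*-\mu}=\frac{(G-1)y_\circ^2}{\mu-a_\circ}+1+o(1). \tag{9}$$
It follows that $a_*-\mu\le\mu-a_\circ$. So $\lambda_k=\mu$ and the eigengap is at least $2\alpha$.

An eigenvector for $\mu$ is $f_p=y_p/(\mu-a_p)$. We have $f_0=2+o(1)$. By (9), $|f_{g_*}|\ge1/(2y_*)$, and $|f_g|\le2|f_{g_*}|/G$ for $g\ne g_*$. The normalized eigenvector is thus concentrated at $g_*$, and $L_{g_*}=1-o(1)$. The other $G-1$ values $L_g$ are equal by symmetry, and their squares sum to at most $2$. So they are $o(1)$. In this example
$$T=t^3/(20\alpha)^2.$$

**Example 2: paths.** Let $1\le J\le(k-1)/3$, $G=2J$ and $\gamma=200\alpha\epsilon$. Take $J$ components and $k-3J$ fillers. Each component has two light sites $a,b$ that differ by $\sqrt{\log(1/w)}\,e_0$, where $w$ is chosen below. It also has heavy sites $a'=a+\sqrt t\,z_a$ and $b'=b+\sqrt t\,z_b$. The vectors $z_g$ are thus indexed by the light sites.

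Consider a component with $t\|z_a\|^2=t+x$ and $\|z_b\|=1$, where $0\le x\le\gamma$. Weights multiply along the path $a',a,b,b'$, whose edges have weights $\theta e^{-x},w,\theta$. Therefore
$$\bar d_a=1+2w+e^{-x},\qquad\bar d_b=2+w+we^{-x},$$
$$\bar d_{a'}=1+\theta^2e^{-x}(1+2w),\qquad\bar d_{b'}=1+\theta^2(1+w+we^{-x}).$$
So $M$ is a smooth function of $(\theta,w,x)$ near the origin. At the origin, in the order $a,b,a',b'$,
$$M=\operatorname{diag}(\tfrac12,\tfrac12,1,1),\qquad\partial_xM=\tfrac14e_ae_a^T.$$

At $x=0$, the matrix $M$ commutes with the reflection of the path. Let $\mu_+$ and $\mu_-$ be its smaller eigenvalues on even and odd vectors. They coincide when $w=0$, while $\mu_+-\mu_-=w/(1+w)$ when $\theta=0$. Fix a small absolute constant $\bar w$. For small enough $\theta$ and $\alpha$, continuity gives $w\in(0,\bar w)$ with $\mu_+-\mu_-=3\alpha$. We use this $w$ in every component.

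Let $\mu_j,f_j$ be the eigenvalues of $M$, in decreasing order, and the corresponding unit eigenvectors. At $x=0$ we have $\mu_1,\mu_2=1+o(1)$, $\mu_3=\frac12+o(1)$, and
$$\mu_3-\mu_4=(3+o(1))\alpha,\qquad f_3=\frac{e_a+e_b}{\sqrt2}+o(1),\qquad f_4=\frac{e_a-e_b}{\sqrt2}+o(1).$$
These estimates persist for $0\le x\le\gamma$, because $M$ moves by at most $\gamma=o(1)\alpha$. In particular, the top $k$ eigenvalues consist of three from each path and one from each filler, and the eigengap is at least $2\alpha$.

Differentiating the simple eigenvector $f_4$ gives
$$\partial_xf_4=-\sum_{j\le3}\frac{f_j^T(\partial_xM)f_4}{\mu_j-\mu_4}\,f_j=-\frac1{24\alpha}\Big(\frac{e_a+e_b}{\sqrt2}+o(1)\Big).$$
Since $L_p^2=1-f_4(p)^2$, we get $\partial_xL_a^2=(1+o(1))/(24\alpha)$ and $\partial_xL_b^2<0$. At $x=0$ all light sites have the same value of $L$. So $L_{g_*}^2\ge L_g^2+8\epsilon$ for every $g\ne g_*$, and hence $L_{g_*}\ge L_g+4\epsilon$. In this example
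$$T=t^2\log(2J)/(200\alpha\epsilon)^2.$$

**Removing orthonormality.** On $\mathcal O$, the true weights differ from those used above only by factors $\exp(2t\langle z_g,z_h\rangle)=1+O(\gamma)$. In Example 1 this affects pairs of light sites, and in Example 2 it affects the pairs $a',b'$. The affected weights are at most $\theta^2$, join sites of equal size, and number at most $1/\theta$ in each row.

Consequently each $\bar d_p$ changes by $O(\theta\gamma)$. The site weight matrix has bounded norm and changes by $O(\theta\gamma)$ in norm. Hence so does $M$. The eigengap therefore stays above $3\alpha/2$, and $\lambda_k=\frac12+o(1)$.

By Theorem 4, each $L_p$ changes by $O(\theta\gamma/\alpha)$. This is $o(1)$ in Example 1 and $o(1)\epsilon$ in Example 2. In both cases $L_{g_*}$ still exceeds every other $L_g$ by at least $3\epsilon$. So an accurate $\hat V$ reveals $g_*$.

**Example 3: single points.** This is needed only for part (b), and only for large $d$, since otherwise $\epsilon^{-2}\log d\le Cm_0$. Let $2\le G\le\sqrt d$ and $\delta=100\epsilon$. Place $3d$ points at the origin and one point at each $z_g$. Add $k-1$ fillers.

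All degrees in this component lie in $[d,4d]$. The trace of its affinity matrix is at most $1+G/d$, so its second eigenvalue is at most $G/d$. The data thus belong to $\mathcal X$. The component contributes only its top eigenvector, whose entries are $(d_i/\sum_jd_j)^{1/2}$. Here the sum runs over the component and is at most $16d^2$.

On $\mathcal O$, all weights between the single points are $e^{-2}+O(\delta)$. So for $g\ne g_*$,
$$d_g-d_{g_*}\ge3d\,(e^{-1}-e^{-1-\delta})-O(G\delta)\ge d\delta/2.$$
Hence $\|v(g)\|-\|v(g_*)\|\ge\delta/(32\sqrt d)>3\epsilon/\sqrt d$. Among these $G$ rows of an accurate $\hat V$, the shortest is row $g_*$. In this example
$$T=\log G/(100\epsilon)^2.$$

**Conclusion.** With the largest admissible $1/\theta$, $J$ and $G$, the three values of $T$ are of order
$$\frac{\ell^3}{\alpha^2},\qquad\frac{\ell^2\log k}{\alpha^2\epsilon^2},\qquad\frac{\log d}{\epsilon^2}.$$
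Whenever such a value is at most $(s-1)/14$, (8) bounds $m$ below by a constant multiple of it.

Suppose instead that one of them is larger. A scheme that is valid for $(\alpha,\epsilon)$ is also valid for larger values of these parameters, and we are free to decrease $1/\theta$, $J$ and $G$. These changes lower $T$ to an absolute constant in steps of bounded ratio. So either we can arrange $cs\le T\le(s-1)/14$, or $s$ is bounded by an absolute constant. In the first case (8) gives $m\ge cs$, and in the second this follows from $m\ge1$. ∎

**Corollary 13.** *In the range of Theorem 12, the least number of measurements for which some scheme achieves $\min_Q\|\hat V-VQ\|\le\epsilon$ with probability at least $3/4$ throughout $\mathcal X$ is*
$$\Theta\Big(\min\Big\{s,\ \frac{\ell^3}{\alpha^2}+\frac{\ell^2\log k}{\alpha^2\epsilon^2}\Big\}\Big).$$
*With no assumption on the degrees, that is for $d=1$, the same holds for the criterion $\min_Q\max_i\|\hat v(i)-v(i)Q\|\le\epsilon$ of [1]. Both statements remain true if the condition $\lambda_k\ge1/3$ is dropped from $\mathcal X$.*

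*Proof.* The lower bounds are Theorem 12, and they persist when the class is enlarged. For the upper bounds, use Theorem 9(a) or take $2s$ generic measurements, which determine every $s$-sparse vector. Neither requires $\lambda_k\ge1/3$. ∎

For the finer accuracy $\epsilon/\sqrt d$ on $\mathcal X$, Theorems 9(b) and 12(b) agree except for a factor $\ell^2$ in the term $\epsilon^{-2}\log d$. They therefore match when $d$ is proportional to $N$, and whenever $\log d\lesssim\alpha^{-2}\log k$. We do not claim that Theorem 9(c) is optimal.
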